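# PERPETUAL OSCILLATION OF ACCELERATED-JKO ON GAUSSIAN TARGETS: A SHARP FRICTION THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Accelerated-JKO scheme (A-JKO) extrapolates particles along their last displacement and then takes a Wasserstein proximal step. We show that, with exact proximal steps, a small constant step size $\tau$ and no restarts, it can oscillate forever on the standard Gaussian target. This happens with Nesterov's momentum schedule, although every extrapolation map is an affine bijection. For Gaussian initializations we determine the critical friction: as $\tau\to0$, it is asymptotic to $1/(\pi\sqrt{2\log(1/\tau)})$. For constant friction at most $\tau$, an open set of Gaussian initializations is attracted to a periodic orbit. Consequently, on two-dimensional Gaussians with condition number $\kappa$, A-JKO with constant parameters and steps at most of the inverse-smoothness scale either fails to converge or needs $\Omega(\kappa)$ steps. The oscillating orbits violate the quantitative no-folding assumption of the existing energy estimate, so that assumption cannot be weakened to invertibility.

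## 1 INTRODUCTION

The JKO scheme (Jordan et al., 1998) is the proximal point method on the Wasserstein space, and it decreases the energy at any step size. The Accelerated Information Gradient Flow (AIGF) of Wang & Li (2022) adds inertia to the underlying gradient flow. For a $\lambda$-convex energy, this improves the convergence rate from $\lambda$ to $\sqrt\lambda$.

Anonymous (2027) combines the two ideas in A-JKO and in a variant, IA-JKO. Under regularity assumptions on the iterates, both are shown to approach the AIGF on bounded time intervals as $\tau\to0$. That theorem does not describe long runs at a fixed step size. The danger identified there for A-JKO is *folding*, the loss of injectivity of the extrapolation map. A global reflection is injective, and Appendix D of that paper distinguishes it from folding. This leads to the following question:

> *If every extrapolation map is a diffeomorphism, does A-JKO converge to a strongly log-concave target, and does it inherit the accelerated rate?*

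Both answers are negative, already for Gaussians. A contracting cloud of particles can pass through its own center within one step. If it lands just beyond the center, the entropic force pushes it onward, and it gains more energy than it lost on the way in. This can recur at every half-period.

**Contributions.** All results concern exact A-JKO with a small constant step size and no restarts.

- We find the critical friction for the standard Gaussian target and Gaussian initializations, with its leading constant. Above it, every well-defined run converges. Below it, and also under Nesterov's schedule, uncountably many runs do not (Theorem 1).
- For constant friction at most $\tau$, we construct a periodic orbit that attracts an open set of Gaussian initializations (Theorem 2).
- We deduce that constant-parameter A-JKO cannot be both globally convergent and accelerated on two-dimensional Gaussians. On the same examples IA-JKO is both (Corollary 1).

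## 2 RELATED WORK

**Accelerated Wasserstein Schemes** Accelerated flows, including their Gaussian solutions, were studied by Taghvaei & Mehta (2019) and Wang & Li (2022). Tang et al. (2026) obtain discrete accelerated rates for smooth functionals. The closest positive result is due to Ushiyama et al. (2026). They note that the entropy, viewed as a function of the particle map, is convex on the cone of Brenier maps but not on the whole space. They obtain accelerated rates by keeping the iterates in that cone. Cavalletti et al. (2014) impose a related monotonicity constraint for the Euler equations. We show that leaving the cone can destroy convergence itself.

**Cycles of Momentum Methods** The explicit heavy-ball method can cycle on strongly convex functions (Lessard et al., 2016), and such cycles rule out its acceleration (Goujaud et al., 2025; Fotopoulos et al., 2026). Bou-Rabee (2026) and Sharma (2026) transfer this obstruction to kinetic Langevin samplers. Our Corollary 1 follows the "cycling or slow" pattern of Goujaud et al. Those cycles rely on explicit steps and non-quadratic potentials. Ours occur for an implicit scheme and a quadratic potential, where the Euclidean inertial proximal method (Alvarez & Attouch, 2001) converges. The mechanism is closer to step-size resonance in molecular dynamics (Mandziuk & Schlick, 1995), and our nested-interval construction resembles the bouncing-ball horseshoe of Holmes (1982).

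## 3 PRELIMINARIES

**A-JKO and IA-JKO** Let $\rho_*$ be the target and $E(\rho)=\mathrm{KL}(\rho\|\rho_*)$. Fix a step size $\tau$ and frictions $\alpha_k\ge0$, and put
$$\beta_k=(1+\alpha_k\tau)^{-1},\qquad s_k=\beta_k\tau^2 .$$
Particles $X_k\sim\rho_k$ start at rest, $X_{-1}=X_0$, and are extrapolated to $Y_k=X_k+\beta_k(X_k-X_{k-1})$. A-JKO computes
$$\rho_{k+1}=\arg\min_\rho\left\{\tfrac12W_2^2(\mathrm{Law}(Y_k),\rho)+s_kE(\rho)\right\}$$
and applies the Brenier map from $\mathrm{Law}(Y_k)$ to $\rho_{k+1}$ to $Y_k$ to obtain $X_{k+1}$. We call a run *well defined* if every extrapolation map $X_k\mapsto Y_k$ is invertible.

IA-JKO instead sets $X_{k+1}=T(X_k)$, where $T$ minimizes $\frac12\mathbb E|T(X_k)-Y_k|^2+s_kE(T_\sharp\rho_k)$ over gradients of convex functions.

**Gaussian Iterates** Define
$$U(x)=\tfrac12x^2-\log|x|-\tfrac12,\qquad \ell=\log(1/\tau),\qquad \alpha_c(\tau)=\frac1{\pi\sqrt{2\ell}} .$$

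**Proposition 1** (Scalar recursion)**.** *Let $\rho_*=N(0,I_d)$ and let $\rho_0$ be a nondegenerate Gaussian. In an eigenbasis of its covariance, the $i$-th coordinate of $X_k-\mathbb EX_k$ is $x_k^{(i)}Z_i$ for one fixed $Z\sim N(0,I_d)$, and*
$$E(\rho_k)=\tfrac12|\mathbb EX_k|^2+\sum_iU(x_k^{(i)}).$$
*Each signed scale $x_k=x_k^{(i)}$ starts from $x_{-1}=x_0>0$ and obeys*
$$(1+s_k)x_{k+1}-\frac{s_k}{x_{k+1}}=y_k,\qquad y_k=x_k+\beta_k(x_k-x_{k-1}).\tag1$$
*IA-JKO takes the positive root. A-JKO takes the root with the sign of $y_k$, and it is well defined exactly when no $y_k$ vanishes. If the frictions are bounded, then $\mathbb EX_k\to0$.*

*The same reduction holds when the target and the initial covariance are both diagonal. A coordinate of precision $\omega^2$, multiplied by $\omega$, obeys (1) with $(\tau,\alpha_k)$ replaced by $(\omega\tau,\alpha_k/\omega)$.*

The derivation is in Appendix A.

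## 4 OSCILLATION OF ACCELERATED-JKO

### 4.1 Energy Gained at a Reflection

Put $v_k=(x_k-x_{k-1})/\tau$ and $H_k=U(x_k)+\frac12v_k^2$. Equation (1) is the implicit Euler step
$$(1+\alpha_k\tau)v_{k+1}=v_k-\tau U'(x_{k+1}).\tag2$$
With $r_k=x_k/x_{k+1}$, it gives the exact balance
$$H_k-H_{k+1}=\alpha_k\tau v_{k+1}^2+\tfrac12(v_{k+1}-v_k)^2+\tfrac12\tau^2v_{k+1}^2+\big(r_k-1-\log|r_k|\big).\tag3$$
Call step $k$ a *reflection* if $r_k<0$. Every other step dissipates energy.

At a reflection with incoming speed $w$, the ratio $|r_k|$ can be about $w$, while $H_k\approx\ell+w^2/2$. The largest relative gain is therefore about
$$\max_w\frac{w}{\ell+w^2/2}=\frac1{\sqrt{2\ell}} .$$
A small friction $\alpha$ removes a fraction of about $\pi\alpha$ per half-period, which suggests the threshold $\alpha_c$. The main difficulty is to show that a single orbit, started at rest, can collect nearly the largest gain at every reflection.

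### 4.2 The Critical Friction

**Theorem 1** (Sharp threshold)**.** *For every $\varepsilon\in(0,1)$ there is $\tau_0>0$ such that the following holds for $\tau\le\tau_0$, every $d\geq1$ and $\rho_*=N(0,I_d)$.*

1. *If the frictions are bounded and $\alpha_k\ge(1+\varepsilon)\alpha_c(\tau)$ for all $k$, then $E(\rho_k)\to0$ for every well-defined A-JKO run from a Gaussian.*
2. *Suppose that, for all $k$,*
$$\alpha_k\le\max\left\{\frac3{(k+1)\tau},\ (1-\varepsilon)\alpha_c(\tau)\right\}.\tag4$$
*Then for uncountably many $x_0$, the A-JKO run from $N(0,x_0^2I_d)$ is well defined and*
$$\liminf_{N\to\infty}\frac1N\sum_{k<N}E(\rho_k)\ge(1-\varepsilon)\,d\log(1/\tau).$$
*If $\alpha_k\le(1-\varepsilon)\alpha_c(\tau)$ for all $k$, one can take $x_0=2\sqrt{\log(1/\tau)}+O(1)$.*

Condition (4) includes Nesterov's schedule $\beta_k=k/(k+3)$, once its void initial step with $s_0=0$ is dropped.

### 4.3 An Attracting Cycle

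The orbits in Theorem 1 are finely tuned. At smaller friction, the failure survives perturbations of the initial mean and covariance.

**Theorem 2** (Attracting cycle)**.** *There is $\tau_0>0$ such that, for $\tau\le\tau_0$ and constant friction $\alpha\in[0,\tau]$, there exist an integer $n=\pi/\tau+O(1)$, a number $R\asymp\tau^{-1/2}$ and a solution $(x_k^*)$ of the A-JKO recursion with*
$$x^*_{k+n}=-x_k^*,\qquad \max_k|x_k^*|=R+O(1).$$
*For every $x_0\in[R-1,R+1]$, the orbit started at rest is well defined and $x_k-x_k^*\to0$ exponentially fast.*

Thus, for $\rho_*=N(0,I_d)$, every Gaussian initialization with all principal standard deviations in $[R-1,R+1]$ has $\limsup_kE(\rho_k)\asymp d/\tau$.

**Remark 1** (Comparison with the no-folding assumption)**.** For isotropic initializations, each extrapolation map above is a nonzero multiple of the identity. In even dimension its Jacobian determinant is positive. At a reflection, however, the extrapolating displacement has Lipschitz constant greater than $1$, whereas Assumption 4 of Anonymous (2027) requires at most $1/2$. Our results therefore do not contradict its finite-time convergence theorem. They show that invertibility, even with positive Jacobian determinant, does not give energy dissipation.

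Both theorems are proved in Appendix B.

## 5 NON-ACCELERATION

Let $0<\lambda\le L$ and $\kappa=L/\lambda$. Let $\tau_0\le1/e$ be small enough for Theorem 2 and for Theorem 1 with $\varepsilon=1/2$. In this section, all initializations are centered Gaussians with diagonal covariance.

**Corollary 1.** *Fix constant parameters $(\tau,\alpha)$ with $\tau\sqrt\lambda\le\tau_0$. Put $\omega=\min\{\sqrt L,\tau_0/\tau\}$ and $\rho_*=N(0,\mathrm{diag}(\lambda^{-1},\omega^{-2}))$. Let $N$ be the number of A-JKO steps needed to halve $E$ from $N(0,\mathrm{diag}(4\lambda^{-1},\omega^{-2}))$. There is an absolute constant $c>0$ such that:*

1. *Either A-JKO fails to converge on a nonempty open set of initializations, or*
$$N\ge c\min\{\kappa,\ 1/(\lambda\tau^2)\}.$$
2. *If $\tau\sqrt L\le\tau_0$ and every well-defined run converges, then*
$$N\tau\ge\frac c{\sqrt\lambda}\sqrt{\frac{\kappa}{\log(1/(\tau\sqrt L))}} .$$
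3. *IA-JKO with $\alpha=2\sqrt\lambda$ satisfies $E(\rho_k)\le2(1+\tau\sqrt\lambda)^{-k}E(\rho_0)$ from every initialization.*

The bound in part 1 is the order of the number of steps that plain JKO needs with proximal parameter $\max\{\tau^2,1/L\}$. At $\tau\asymp L^{-1/2}$, a globally convergent A-JKO thus needs $\Omega(\kappa)$ steps, against $O(\sqrt\kappa)$ for IA-JKO. In the setting of part 2, the accelerated halving time $O(\lambda^{-1/2})$ requires an exponentially small step, $\tau\sqrt L\le e^{-\Omega(\kappa)}$. Part 3 is a standard Euclidean estimate (cf. Wilson et al., 2021), included for comparison.

## 6 CONCLUSION

On Gaussians, A-JKO and IA-JKO differ only in the choice of a root of one quadratic equation. The root chosen by A-JKO can create energy indefinitely. At small steps, preventing this for all Gaussian initializations takes a constant friction of $(1+o(1))\alpha_c(\tau)$, which removes the accelerated iteration complexity.

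Our results do not cover adaptive restarts, such as the one used in arXiv:2612.27910, or arbitrary time-varying frictions. We prove stability of the cycle only within the Gaussian family, and our constants $\tau_0$ are not explicit. Whether A-JKO can fail to converge under the quantitative no-folding assumption in dimension at least two remains open.

## A DERIVATION OF THE SCALAR RECURSION

Both proximal objectives are strictly convex along linear interpolations of Brenier maps (Ambrosio et al., 2008, Chapter 9). The base measure is $\mathrm{Law}(Y_k)$ for A-JKO and $\rho_k$ for IA-JKO. In either case, an affine Brenier map is therefore the minimizer if it satisfies the stationarity equation
$$X_{k+1}-Y_k+s_k\nabla\log(\rho_{k+1}/\rho_*)(X_{k+1})=0 .$$
For diagonal affine maps, this equation is (1) together with $(1+s_k)\mathbb EX_{k+1}=\mathbb EY_k$.

Equation (1) has one root of each sign. The map is a Brenier map when its diagonal entries are positive. These entries are $x_{k+1}/y_k$ for A-JKO and $x_{k+1}/x_k$ for IA-JKO, which determines the root. For a coordinate of precision $\omega^2$, the same computation replaces $s_k$ by $\omega^2s_k$ and leaves $\beta_k$ unchanged.

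Identity (3) follows by inserting (2) into
$$U(x_k)-U(x_{k+1})=-\tau U'(x_{k+1})v_{k+1}+\tfrac12\tau^2v_{k+1}^2+r_k-1-\log|r_k| .$$
The mean obeys (2) and (3) without the terms coming from the logarithm. Its velocities are therefore square summable, and (2) gives $\mathbb EX_k\to0$ when the frictions are bounded. This proves Proposition 1. ∎

We also record that the A-JKO root is
$$x_{k+1}=\frac{y_k}{2(1+s_k)}\left(1+\sqrt{1+\frac{4s_k(1+s_k)}{y_k^2}}\right),\qquad \frac{\tau}{\sqrt{1+\alpha_k\tau+\tau^2}}<|x_{k+1}|\le|y_k|+\tau .\tag5$$
The lower bound is approached as $y_k\to0$.

## B PROOFS

Throughout, $c$ and $C$ denote positive constants independent of $\tau$. Terms $o(1)$ tend to zero with $\tau$, uniformly over the orbits and frictions under consideration.

A *flight* is a run of indices $m,\dots,M$, where $m=0$ or step $m-1$ is a reflection, and $M\ge m$ is the first index with $x_My_M\le0$. The recursion is odd, so we always take $x_k>0$ on the flight. By (3), $H_k$ is nonincreasing there. We write
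$$A_k=\sqrt{2H_k},\qquad A=A_m .$$
Then $|v_k|\le A$ on the flight. Moreover $x_M\le\tau A$, and $x_m\le\tau A$ if $m>0$.

### B.1 Convergence Above the Threshold

*Proof of Theorem 1, part 1.* By Proposition 1 it suffices to treat one scale.

**Gain at a reflection.** Suppose $x_ky_k\le0$ and put $w=|v_k|$. Then $|x_k|\le\beta_k\tau w$, so
$$H_k\ge\ell+U(w)\ge\ell .\tag6$$
By (5), $|r_k|\le w\sqrt{1+\tau^2}$. By (3), $H_{k+1}-H_k\le1+|r_k|+\log|r_k|$.

If $w\le\ell^{1/4}$, the relative gain is $O(\ell^{-3/4})$. Otherwise it is at most $(1+o(1))w/(\ell+w^2/2)$. In both cases,
$$H_{k+1}\le\big(1+(1+o(1))\pi\alpha_c\big)H_k .\tag7$$

**Loss between two reflections.** We claim that a flight between two reflections satisfies
$$H_m\ge\big(1+(1+\varepsilon/2)\pi\alpha_c\big)H_M .$$
Suppose not, and put $B=A_M\ge\sqrt{2\ell}$. Then $x_m$, $x_M$ and all step lengths are at most $2\tau B$.

Since $v_m>0>v_M$, there is $j\in[m,M)$ with $v_j\ge0\ge v_{j+1}$. Equation (2) gives $x_{j+1}\ge1$ and $|v_{j+1}|\le\tau x_{j+1}$. As $U(x)\le x^2/2$ for $x\geq1$, it follows that $x_{j+1}\ge B/\sqrt{1+\tau^2}$. It also follows that $v_k^2\ge B^2-x_k^2$ whenever $x_k\ge1$.

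The orbit thus crosses $[o(B),B-o(B)]$ in both directions with steps of length $o(B)$. Hence
$$\tau\sum_{m<k\le M}v_k^2=\sum_{m<k\le M}|v_k|\,|x_k-x_{k-1}|\ge(2-o(1))\int_0^B\sqrt{B^2-x^2}\,dx=(1-o(1))\pi H_M .$$
By (3), $H_m-H_M\ge(1+\varepsilon-o(1))\pi\alpha_cH_M$. This contradiction proves the claim.

**Conclusion.** By the claim and (7), the energies just before successive reflections decrease geometrically. By (6), there are finitely many reflections. After the last one, (3) gives $\sum v_k^2<\infty$. Then (2) gives $U'(x_k)\to0$, so $|x_k|\to1$. ∎

### B.2 Shape of a Flight

In Sections B.2–B.4 we assume (4). A flight is *late* if $\alpha_k\le(1-\varepsilon)\alpha_c$ for all $k\ge m$. It is *admissible* if all of the following hold:

- $m=0$ or $m\tau\ge1.55$;
- $A\le2\tau^{-1/4}$;
- either $A\ge\ell$, or the flight is late and $A\ge2\sqrt\ell$.

Note that $\alpha_k\le1.94$ once $k\tau\ge1.55$. Put $\delta_k=\min(k-m,M-k)$ if $m>0$, and $\delta_k=M-k$ if $m=0$.

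**Lemma 1.** *For small $\tau$, admissible flights have the following properties.*

*(a) The duration satisfies $1.55\le(M-m)\tau\le C$, and $H_M-\ell\ge cA^2$. If $\delta_k\ge1$, then $x_k\asymp\tau A\delta_k$. If $\tau\delta_k\le c$, then $|v_k|\ge cA$, with $v_k>0$ near $m$ and $v_k<0$ near $M$.*

*(b) For $m\le k<M$,*
$$H_k=H_m-\sum_{m\le j<k}\alpha_j\tau v_{j+1}^2+O(\log A).$$

*(c) Use the time $t=(k-m)\tau$. Every sequence of admissible flights with $\tau\to0$ has a subsequence along which the duration tends to some $T$, the friction tends locally weakly-\* to some $a(t)$, and $(x_k,v_k)/A\to(\varphi,\dot\varphi)$ locally uniformly on $(0,T)$. Here*
$$\ddot\varphi+a\dot\varphi+\varphi=0,\tag8$$
*and $T$ is the first positive zero of $\varphi$. The initial value $(\varphi,\dot\varphi)(0)$ is $(0,1)$ if $m>0$ and $(1,0)$ if $m=0$. For late flights, $a=0$.*

*Proof.* We first bound the terms of (3) other than friction. Consider a stretch of at most $C/\tau$ steps with $\alpha_k\le2$, on which the orbit moves monotonically with speed at least $cA$. By (5), its $j$-th smallest position is at least $\tau/2+c\tau A(j-1)$. By (2),
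$$|v_{k+1}-v_k|\le C\tau A+\frac{\tau}{x_{k+1}},\qquad |r_k-1|\le\frac{\tau A}{x_{k+1}} .\tag9$$
Since $\sum j^{-2}<\infty$ and $\tau A^2=o(1)$, we obtain:

> $(*)$ On such a stretch, the terms of (3) other than friction sum to $O(1)$, apart from the step involving the smallest position. That step contributes $O(\log A)$ for outward motion and $O(A)$ for inward motion.

**Departure.** Let $m>0$. Since $U(x_m)\le\ell+O(1)$ and $A^2\ge4\ell$, we have $v_m\ge2A/3$. While $x_{k+1}\le1$, equation (2) gives $v_{k+1}\ge v_k/(1+2\tau)$. So the orbit reaches $[1,2]$ in time $O(1/A)$, with speed at least $A/2$ throughout. Friction removes $O(A)$ energy during this time. By $(*)$, the orbit arrives with velocity $(1-o(1))A$.

**Middle part.** Follow the orbit until it next falls below $1$. Until then $y_k>0$, and the force $1/x_{k+1}$ is $O(1)=o(A)$. Also $\alpha_k|v_{k+1}|\le CA$. For $m=0$ this uses (4) and $|v_k|\le Ck\tau A$. In particular (9) still holds.

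The sequences $x_k/A$ and $v_k/A$ are therefore uniformly Lipschitz in $t$. By Arzelà–Ascoli and (2), subsequential limits solve (8) with the stated initial values.

Write $(\varphi,\dot\varphi)=\varrho(\sin\vartheta,\cos\vartheta)$. Then
$$\dot\vartheta=1+\tfrac a2\sin2\vartheta,\qquad \dot\varrho=-a\varrho\cos^2\vartheta .$$
If $m>0$, then $0.03\le\dot\vartheta\le2$. If $m=0$, then $\dot\varphi\le0$, so $\vartheta\in[\pi/2,\pi]$ and $\dot\vartheta\le1$. In that case $|\cos\vartheta|\le t$, $a\cos^2\vartheta\le3$, and $\dot\vartheta\ge0.03$ after time $1.55$.

In both cases $\pi/2\le T\le C$, $\varrho\ge c$ and $|\ddot\varphi|\le C$. The middle part ends at time $T+o(1)$ with velocity $-(\varrho(T)+o(1))A$. Its final energy $H'$ satisfies $H'-\ell\ge c_1A^2$ for a constant $c_1>0$. Indeed, either $A\ge\ell$, or $\varrho=1$ and $A^2\ge4\ell$.

**Return.** We show by induction that $v_k\le-\sqrt{c_1}A$ until index $M$. By (5) and (9), the next step changes the velocity by at most $2$, so $(*)$ applies up to that step. The total energy lost since the middle part, including friction, is then $O(A)$. Since $U(x_{k+1})\le\ell+O(1)$,
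$$v_{k+1}^2\ge2(H'-\ell)-O(A)\ge c_1A^2 .$$
This closes the induction, and the flight ends after a further time $O(1/A)$. Parts (a) and (c) follow.

For (b), apply $(*)$ where $\tau\delta_k\le c$, omitting the last inward step. Elsewhere, (9) bounds the terms other than friction by $C\tau^2A^2$ per step. ∎

### B.3 The Duration Determines the Energy

The duration of a flight depends only weakly on its energy. The next lemma shows that the dependence is still visible on the scale of a single step.

**Lemma 2.** *Consider two admissible flights $x$ and $\tilde x$ with the same frictions and the same initial index $m$. If $|A-\tilde A|\le1$ and $|M-\tilde M|\le2$, then*
$$\max_{m\le k<n}|A_k-\tilde A_k|=o(1),\qquad n=\min(M,\tilde M).$$

*Proof.* It suffices to prove this along a subsequence of any sequence with $\tau\to0$. By Lemma 1(c), we may assume that both flights converge, necessarily to the same $\varphi$. Put
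$$f=\tilde x-x,\qquad e=\tilde v-v,\qquad h=(\tilde H-H)/A,\qquad q=\tilde x/x .$$
By Lemma 1(a), $q_k\asymp1$ for $m<k<n$. The definition of $H$, Lemma 1(b) and equation (2) give
$$Ah_k=\tfrac12(v_k+\tilde v_k)e_k+\tfrac12(x_k+\tilde x_k)f_k-\log q_k,\tag{10}$$
$$|h_k-h_j|\le C\tau\sum_{j\le i<k}\alpha_i|e_{i+1}|+o(1)\qquad(m\le j\le k<n),\tag{11}$$
$$(1+\alpha_k\tau)e_{k+1}=e_k-\tau\Big(1+\frac1{x_{k+1}\tilde x_{k+1}}\Big)f_{k+1}.\tag{12}$$

**Boundedness.** Initially $|f_m|+|h_m|\le C$, and $e_0=0$ if $m=0$. Also $f_{k+1}-f_k=\tau e_{k+1}$.

Where $\tau\delta_k\le c$, the two velocities have the same sign and size at least $cA$. There (10) gives $|e_k|\le C(1+|h_k|+|f_k|)$, so (11) and Grönwall's inequality propagate a bound on $|f|+|h|$.

Elsewhere the coefficient of $\tau f_{k+1}$ in (12) is bounded. There Grönwall's inequality propagates a bound on $|f|+|e|$, and (10) bounds $h$.

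Thus $|f_k|+|e_k|+|h_k|\le C$ for $m<k<n$. Moreover $\alpha_{k-1}|e_k|\le C$, because $|e_k|\le Ck\tau$ when $m=0$.

**The limit.** We have $f_{n-1}=O(\tau A)$, and $f_m=O(\tau A)$ if $m>0$. Therefore $|f_k|\le C\tau(\delta_k+A)$, and
$$A|q_k-q_k^{-1}|\le C\Big(1+\frac A{\delta_k}\Big),\qquad \tau\sum_{m<k<n}\frac A{\delta_k}=O(\tau A\ell)=o(1).\tag{13}$$
By (12), a subsequence of $f$ converges to a solution of (8) that vanishes at $T$. This solution is $\sigma\varphi$ for some $\sigma\in\mathbb R$. Locally uniformly on $(0,T)$, we then have $e\to\sigma\dot\varphi$ and $A(q-q^{-1})\to2\sigma$.

**The Wronskian.** Let $W_k=v_k\tilde x_k-\tilde v_kx_k$. Equation (2) for the two orbits gives
$$\beta_k^{-1}W_{k+1}-W_k=\tau(q_{k+1}-q_{k+1}^{-1})+\tau\big[v_k(\tilde v_{k+1}-\tilde v_k)-\tilde v_k(v_{k+1}-v_k)\big].$$
Multiply by $\Pi_k=\prod_{j=k}^{n-2}\beta_j\le1$ and sum over $m\le k\le n-2$. The left side telescopes to $W_{n-1}-\Pi_mW_m=O(\tau A^2)$. By (9), both velocities have total variation $O(A+\ell/A)=O(A)$, so the bracketed terms also contribute $O(\tau A^2)$. Hence
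$$\tau\sum_k\Pi_k\,A(q_{k+1}-q_{k+1}^{-1})=O(\tau A^3)=o(1).$$
By (13), the left side tends to $2\sigma\int_0^T\exp(-\int_t^Ta)\,dt$. Thus $\sigma=0$.

Now (10) gives $h\to0$ locally uniformly on $(0,T)$. By (11) and bounded convergence, $h_k\to0$ uniformly for $m\le k<n$. Since $A_k,\tilde A_k\asymp A$, the lemma follows. ∎

### B.4 Oscillation Below the Threshold

*Proof of Theorem 1, part 2.* Put $\eta=\varepsilon/4$. Call a compact interval $I$ of initial values $x_0$ a *window at index $m$ and level $B$* if:

- all its orbits are well defined up to index $m$ and have the same sequence of signs;
- each of them begins an admissible flight at $m$;
- the map $x_0\mapsto A_m$ sends $I$ onto $[B,B+\eta]$, and endpoints to distinct endpoints.

The orbit up to index $m$ is then continuous on $I$. Since $A_0=\sqrt{2U(x_0)}$, there is a window at index $0$ and level $\tau^{-1/4}$. If all frictions are at most $(1-\varepsilon)\alpha_c$, we start at level $2\sqrt\ell$ instead, so that $x_0=2\sqrt\ell+O(1)$.

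Inside each window of the construction, we now find two disjoint windows for the next flight.

**Step 1: subintervals on which the flight ends at a fixed index.** Continue each orbit from index $m$ by always taking the positive root. This agrees with A-JKO up to index $M$, and it makes every $y_k$ continuous on $I$. So $M=\min\{k\ge m:y_k\le0\}$ is lower semicontinuous on $I$, and it is locally constant where $y_M<0$.

At a point where $y_M=0$, we have $x_M=\beta_M\tau|v_M|\ge c\tau A$, while the positive root $x_{M+1}$ is at most $\tau$. Hence $y_{M+1}<0$ there, and nearby flights end at $M$ or $M+1$.

By Lemma 2, the values of $M$ at the endpoints of $I$ differ by at least $3$. Choose two integers strictly between them, and let $n$ be either one. Orient $I$ so that $M$ is smaller at its left endpoint.

Let $u$ be the last point of $I$ with $M\le n-1$. By the preceding observations, $y_{n-1}(u)=0$ and $y_n(u)<0$. At the right endpoint, $y_n>0$. Let $u'$ be the first zero of $y_n$ after $u$. On $(u,u')$ we have $M=n$ and $y_n<0$, so A-JKO is well defined and continuous up to index $n+1$. The two choices of $n$ give disjoint intervals.

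**Step 2: the energy after the reflection.** By Lemma 2, $A_{n-1}=A'+o(1)$ on $(u,u')$, where $A'$ is its value at one fixed point of that interval. By (3), (5) and (9),
$$H_{n+1}=H_{n-1}-\frac{x_{n-1}}{x_n}+\frac{x_n}{|x_{n+1}|}+O(\log A).\tag{14}$$
Put $w=\sqrt{A'^2-2\ell}\asymp A$. Since $x_{n-1}\asymp\tau A$, both $|v_{n-1}|$ and $|v_n|$ equal $w+O(1)$.

As $x_0\to u$, we have $y_{n-1}\to0$. In the limit, $x_{n-1}=\beta_{n-1}\tau|v_{n-1}|$ and $x_n=\tau(1+O(\tau))$. The first ratio in (14) is then $w+O(1)$, and the second is $O(1)$.

As $x_0\to u'$, we have $y_n\to0$. In the limit, $x_n=\beta_n\tau|v_n|$ and $|x_{n+1}|=\tau(1+O(\tau))$. The first ratio is then $O(1)$, and the second is $w+O(1)$.

By continuity, $A_{n+1}$ takes every value in
$$\big[A'-w/A'+o(1),\ A'+w/A'-o(1)\big].\tag{15}$$

**Step 3: the next level.** Put $B'=\max\{A'-\frac12,\,2\sqrt\ell\}$. By Lemma 1(a) and $A'\le B+\eta$, we have $cB\le B'\le B$.

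By (4), at most $C\sqrt\ell$ flights are not late. During them, the level and $A'$ remain at least $c^{C\sqrt\ell}\tau^{-1/4}\gg\ell$.

For a late flight, Lemma 1(c) gives $\tau\sum v_k^2\le(\pi/2+o(1))A^2$. Lemma 1(b) then yields
$$A'\ge A\Big(1-(1-\varepsilon+o(1))\frac{\pi\alpha_c}2\Big)-o(1)\ge2\sqrt\ell-\frac{1-\varepsilon}{\sqrt2}-o(1).$$

In both cases $w/A'\ge1/\sqrt2-o(1)$, and (15) contains $[B',B'+\eta]$. The next flight is admissible at these levels. Hence $(u,u')$ contains a window at index $n+1$ and level $B'$.

**Step 4: conclusion.** We obtain an infinite binary tree of nested compact intervals. Each branch has nonempty intersection, so uncountably many $x_0$ give a well-defined orbit consisting of infinitely many admissible flights.

All but finitely many of these flights are late and have limit profile $\varphi=\sin t$. On each of them, the average of $U(x_k)$ is at least $(1-o(1))A^2/4\ge(1-o(1))\ell$. The flights have bounded duration and $E(\rho_k)=d\,U(x_k)$, which proves the claim. ∎

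### B.5 The Attracting Cycle

We use the following planar lemma. Its first step is the modified vector field of backward error analysis (Hairer et al., 2006).

**Lemma 3.** *Let $\mathcal H$ be smooth on an open convex set $\Omega\subset\mathbb R^2$, with positive definite Hessian and compact sublevel sets. Let $F=\mathrm{id}+hG_h$, where $G_h\to(\partial_2\mathcal H,-\partial_1\mathcal H)$ in $C^\infty_{\mathrm{loc}}(\Omega)$ as $h\to0$. Suppose that $0<\det DF\le1-ch^2$. Then, for each compact $K\subset\Omega$ and all small $h$, the $F$-orbits starting in $K$ stay in a fixed compact set and converge exponentially to one fixed point.*

*Proof.* Work on a large sublevel set of $\mathcal H$. By the implicit function theorem, $G_h$ has a zero near the minimizer of $\mathcal H$. Take this zero as the origin.

Let $\Phi_t$ be the flow of $Y=G_h-\frac h2(DG_h)G_h$. Taylor expansion gives $F=\Phi_h+O(h^3)$ in $C^1$. Both maps fix the origin, so
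$$|F(z)-\Phi_h(z)|\le Ch^3|z| .$$
By Liouville's formula and the midpoint rule,
$$\log\det D\Phi_h=h\,(\operatorname{div}Y)\circ\Phi_{h/2}+O(h^3).$$
Thus $\operatorname{div}Y\le-ch/2$ for small $h$.

The radial field $Q(z)=z\int_0^1t\operatorname{div}Y(tz)\,dt$ has the same divergence as $Y$, and it tends to zero with all derivatives. So $Y-Q$ is the Hamiltonian field of a function $\tilde{\mathcal H}$ with $\tilde{\mathcal H}(0)=0$ and $\nabla\tilde{\mathcal H}(0)=0$. Up to a constant, $\tilde{\mathcal H}$ is $C^2$-close to $\mathcal H$. It is therefore convex and comparable to $|z|^2$, and
$$\nabla\tilde{\mathcal H}\cdot Y=\nabla\tilde{\mathcal H}\cdot Q\le-\tfrac{ch}4\,\nabla\tilde{\mathcal H}\cdot z\le-\tfrac{ch}4\,\tilde{\mathcal H}.$$
Hence, on a sublevel set of $\tilde{\mathcal H}$ containing $K$,
$$\tilde{\mathcal H}(F(z))\le\big(e^{-ch^2/4}+Ch^3\big)\tilde{\mathcal H}(z).$$
The factor is less than $1$ for small $h$. ∎

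*Proof of Theorem 2.* We compute the $n$-step map in rotating coordinates.

**Coordinates.** The linear part of (1) has a characteristic root $\xi=|\xi|e^{i\theta}$ given by
$$\xi^{-1}=1+\tfrac12\alpha\tau-i\tau\sqrt{1-\alpha^2/4},\qquad\theta=\tau+O(\tau^3).$$
Define $z_k\in\mathbb C$ by $x_k=\operatorname{Im}z_k$ and $x_{k-1}=\operatorname{Im}(z_k/\xi)$. Then $y_k=(1+s)\operatorname{Im}(\xi z_k)$, and (1) becomes
$$z_{k+1}=\xi\Big(z_k+\frac b{x_{k+1}}\Big),\qquad b=\frac s{(1+s)\operatorname{Im}\xi}=\tau(1+o(1)).$$
A start at rest corresponds to $\arg z_0=\vartheta_0:=\pi/2-\arcsin(\alpha/2)$.

Two consecutive integers $n$ satisfy $D:=n-\pi/\theta\in[1,3)$. Their values of $n\vartheta_0/\pi$ differ by $1/2+o(1)$. Choose one for which the fractional part of $n\vartheta_0/\pi$ lies in $[1/5,4/5]$. Set
$$R^2=\frac{nb}{D\theta}\asymp\frac1\tau,\qquad g=-nR^2\log|\xi|\asymp1,\qquad \psi_k=\frac\pi n\Big(k+\Big\lfloor\frac{n\vartheta_0}\pi\Big\rfloor\Big).$$
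Define real coordinates $(p_k,a_k)$ by
$$w_k:=e^{-i\psi_k}z_k=R+a_k+i\frac{\pi R}np_k .$$
The recursion now reads
$$w_{k+1}=\nu\Big(w_k+\frac{be^{-i\psi_k}}{x_{k+1}}\Big),\qquad \nu=\exp\Big(-\frac g{nR^2}+\frac{iD\theta}n\Big)=1+O(\tau^2).\tag{16}$$
All starts at rest with $|x_0-R|\le1$ have $(p_0,a_0)\in K:=[\frac16,\frac56]\times[-2,2]$.

Let $F(p_0,a_0)=(p_n,a_n)$. Since $\psi_{k+n}=\psi_k+\pi$ and the recursion is odd, the iterates of $F$ describe the orbit at multiples of $n$. A fixed point of $F$ gives $x_{k+n}=-x_k$.

**Expansion of $F$.** Separate (16) into real and imaginary parts. By (5), the resulting recursion for $(p_k,a_k)$ extends holomorphically as long as $|y_k|>3\tau$. Let $(p_0,a_0)$ range over a compact subset of $\{0<\operatorname{Re}p<1\}\times\mathbb C$. For $0\le k<n$, put
$$\chi_k=\psi_{k+1}+\pi p_0/n,\qquad j_k=1+n|\psi_{k+1}-\pi|/\pi .$$
Then $|\sin\chi_k|\asymp\tau j_k$, $j_k\le C/\tau$ and $\sum_k1/j_k=O(\ell)$.

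Assume inductively that $|p_k-p_0|+|a_k-a_0|\le\ell^2/R$. We have
$$\frac{y_k}{1+s}=(R+a_k)\sin\psi_{k+1}+\frac{\pi R}np_k\cos\psi_{k+1}+O(\tau^2R).$$
In particular $|y_k|\asymp\tau Rj_k\gg\tau$. Formula (5) then gives the two estimates
$$x_{k+1}=R\sin\chi_k\,\big(1+O(\ell^2/R)\big),\qquad x_{k+1}=(R+a_k)\sin\psi_k+O(\tau R).$$
Insert the first into the real part of (16) and the second into its imaginary part. Using $b=D\theta R^2/n$, we obtain
$$a_{k+1}-a_k=\frac bR\cot\chi_k-\frac g{nR}+O\Big(\frac{\ell^2}{R^2j_k}\Big),$$
$$p_{k+1}-p_k=\frac{D\theta}{\pi R}\Big(R+a_k-\frac{R^2}{R+a_k}\Big)+O\Big(\frac1{R^2j_k}\Big)=\frac{2D\theta a_k}{\pi R}+O\Big(\frac1{R^2j_k}\Big).$$
All partial sums of these increments are $O(\ell/R)$, which closes the induction.

Now use $nb\to\pi$, $n\theta\to\pi$ and the identity $\sum_{k<n}\cot\chi_k=n\cot(\pi p_0)$. This gives
$$F(p,a)=(p,a)+\frac1R\big(2Da,\ \pi\cot(\pi p)-g\big)+o(1/R).$$
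By Cauchy's estimates, the expansion holds with all derivatives on compact subsets of $(0,1)\times\mathbb R$. Its leading field is Hamiltonian, with
$$\mathcal H(p,a)=Da^2+gp-\log\sin(\pi p).$$
This function has positive definite Hessian and compact sublevel sets.

**Area contraction.** One step $(x_{k-1},x_k)\mapsto(x_k,x_{k+1})$ has Jacobian determinant
$$0<\frac{\beta}{1+s+s/x_{k+1}^2}\le\frac1{1+\tau^2}.$$
Hence $0<\det DF\le(1+\tau^2)^{-n}\le1-c/R^2$.

Every sequence with $\tau\to0$ has a subsequence along which $D$ and $g$ converge. Along it, Lemma 3 applies with $h=1/R$, so its conclusion holds for all small $\tau$. The orbits starting in $K$ remain in a compact set on which $|y_k|\ge c\tau R$, and they converge exponentially to a fixed point of $F$. At that fixed point, $x_k^*=R\sin\psi_k+O(1)$. ∎

### B.6 Non-Acceleration

*Proof of Corollary 1.* Consider the initialization that defines $N$. Its second coordinate stays at equilibrium. After the rescaling of Proposition 1, its first coordinate has step size $\tau\sqrt\lambda$, friction $\alpha/\sqrt\lambda$ and $x_0=2$.

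Since $U(2)<1$, inequality (6) shows that this orbit is well defined and has no reflection. So (3) gives $\alpha\tau\sum v_k^2\le1$. For $\alpha>0$, the Cauchy–Schwarz inequality yields
$$|x_N-2|^2\le N\lambda\tau/\alpha .$$
Halving $U$ requires $|x_N-2|\ge c$. Therefore
$$N\ge c\,\alpha/(\lambda\tau).\tag{17}$$

**Part 1.** If $\alpha\le\omega^2\tau$, Theorem 2 applies to the second coordinate. Taking the first scale near $1$ gives an open set of well-defined runs that do not converge. Otherwise (17) gives $N\ge c\,\omega^2/\lambda$, which is the stated bound.

**Part 2.** Here $\omega=\sqrt L$. Theorem 1, applied to the second coordinate, forces $\alpha>\frac12\sqrt L\,\alpha_c(\tau\sqrt L)$. Insert this into (17).

**Part 3.** After rescaling, each coordinate has friction $2\mu$ and step size $\tau'$, where $\mu\le1$ and $\mu\tau'=\tau\sqrt\lambda$. IA-JKO stays in $(0,\infty)$, where $U$ is $1$-strongly convex. Put
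$$\mathcal V_k=U(x_k)+\tfrac12\big(v_k+\mu(x_k-1)\big)^2 .$$
Write $(x,v)=(x_{k+1},v_{k+1})$. Convexity, equation (2) and the inequality $U'(x)(x-1)\ge U(x)+\frac12(x-1)^2$ give
$$\mathcal V_{k+1}-\mathcal V_k\le-\mu\tau'\big(v^2+\mu(x-1)v+U'(x)(x-1)\big)\le-\mu\tau'\,\mathcal V_{k+1}.$$
Finally $\mathcal V_0\le2U(x_0)$. Summing over the two coordinates completes the proof. ∎
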